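# On the Plateau of Wide ReLU Networks with Zero-Initialized Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

On the hypersphere, the Neural Tangent Kernel (NTK) of a ReLU network and the Laplace kernel span the same functions. In $\mathbb R^d$ they do not. If the biases start at zero, NTK produces only functions that are affine along rays, although the network itself is universal. We ask when the network begins to learn what its kernel cannot. For two-layer networks of width $m$ in dimension $d\ge3$, trained by gradient flow on the population loss, we identify the time scale $T_m=(\sqrt m\log m)^{d/(d+1)}$. The loss first settles on a plateau, and at time $sT_m$ it is at most $O(s^{d+1})$ below it. If the neurons are initialized in mirrored pairs, we prove a matching lower bound for generic targets and small $s$. The plateau is ended by the fraction $\Theta(1/T_m)$ of neurons whose input weights start exceptionally small, while the tangent kernel remains asymptotically unchanged.

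## 1 Introduction

Wide neural networks are commonly analyzed by replacing them with their Neural Tangent Kernel [14]. Geifman et al. [12] showed that on the hypersphere the two-layer ReLU NTK has the same Reproducing Kernel Hilbert Space (RKHS) as the Laplace kernel. They also studied NTK in $\mathbb R^d$ with biases initialized at zero, a common default in practice. There they found that all its eigenfunctions have the form $(a|x|+b)Y(x/|x|)$, where $Y$ is a spherical harmonic.

This last result separates three objects that are often identified. Gradient flow with the Laplace kernel learns every target in $L^2$. Gradient flow with NTK never learns a target as simple as $|x|^2$. The network can approximate this target, yet it follows NTK on every bounded time interval as its width grows. Its loss must therefore have a plateau that lengthens with the width. How long is this plateau, and what ends it?

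For two-layer networks the answer is

$$T_m=\big(\sqrt m\,\log m\big)^{\frac d{d+1}} .$$

Let $L_*$ be the smallest loss available to NTK. We show that the network needs time at least $c\,\varepsilon^{1/(d+1)}T_m$ to reach loss $L_*-\varepsilon$. With a mirrored initialization, which changes neither the law of a neuron nor the NTK, time $C\varepsilon^{1/(d+1)}T_m$ suffices for generic targets and small $\varepsilon$. The exponent, the logarithm and the dependence on $\varepsilon$ are then all sharp.

A typical neuron needs time about $\sqrt m$ to change its direction, which is polynomially longer than $T_m$. The plateau is therefore ended by rare neurons, and the limiting kernel does not register their motion.

## 2 Related Works

The equality of RKHSs in [12] was extended to all depths in [8, 5]. Lencevičius [15] compared the two kernels empirically, on and off the sphere. The spherical spectrum of the two-layer NTK, including the harmonics that are missing without bias, was computed in [4, 6]. These works concern the kernel alone.

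The time over which a network follows its linearization was bounded in [9]. Boix-Adserà and Littwin [7] gave the tight bound for models with a Lipschitz Jacobian. For smooth two-layer networks their error at time $t$ is $O(t/\sqrt m)$, and they leave ReLU open. Theorem 2 shows that such a bound fails for the ReLU networks studied here. Perturbation analyses for ReLU, such as [1], give sufficient conditions for linearization by counting the activations that change sign. Bai and Lee [2] go beyond NTK through a randomization that makes the quadratic term dominate. We analyze plain gradient flow and bound its exit time from both sides.

The closest work is that of Holzmüller and Steinwart [13]. They show that a network with zero initial biases, trained on data lying on a line, can get stuck when the best affine fits on the two half-lines have nearly zero intercepts. They also observe that the kinks of neurons with small input weights can move quickly. Both the intercept and these neurons are central below. Our setting is complementary: the data is full-dimensional, the parameterization is that of NTK, the intercept is nonzero, and the network does escape.

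We borrow several tools. Our estimates for overlapping slabs follow Córdoba's $L^2$ argument for the Kakeya maximal function [10]. Small neurons are treated as particles climbing a common potential, as in [16], and we use the conservation law of [11]. The invariant cone in Lemma 8 is a standard device in hyperbolic dynamics. Other paired initializations appear in [3, 9].

## 3 The Network vs. Its Kernel in $\mathbb R^d$

We first describe the model and the functions that NTK misses. We then bound the length of the plateau from below and from above. All proofs are in the appendix.

### 3.1 Preliminaries

Fix $d\ge3$ and $\beta>0$. Inputs are drawn from a rotation-invariant probability measure $\mu$, whose density $p$ is continuous on the closed unit ball and zero outside it. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and set $r=|x|$, $\hat x=x/r$ and $\tilde x=(x,\beta)$. The target $f^*$ is Lipschitz.

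**The network model.** As in [12], with $\sigma$ the ReLU,

$$f(x)=\gamma\sum_{j=1}^m a_j\,\sigma(u_j\cdot\tilde x)+\beta b_0,\qquad u_j=(w_j,b_j),\qquad \gamma=\sqrt{2/m}.$$

All biases start at zero. In the *independent initialization* the vectors $(a_j,w_j)$ are i.i.d. standard Gaussian. In the *mirrored initialization* $m/2$ such vectors $(a,w)$ are drawn, and each is accompanied by $(a,-w)$.

**Training.** Let $R_t=f^*-f_t$ and $L(t)=\|R_t\|^2$. For $h\in L^2(\mu)$ define

$$G[h](u)=\langle h,\tilde x\,\mathbf 1\{u\cdot\tilde x>0\}\rangle,\qquad \Phi[h](u)=\langle h,\sigma(u\cdot\tilde x)\rangle=u\cdot G[h](u).$$

The parameters $\theta$ follow the gradient flow of $L/2$:

$$\dot u_j=\gamma a_jG[R_t](u_j),\qquad \dot a_j=\gamma\Phi[R_t](u_j),\qquad \dot b_0=\beta\langle R_t,1\rangle. \tag{1}$$

Our results hold for every absolutely continuous curve that satisfies (1) almost everywhere. Any Clarke subgradient flow is such a curve, because the loss is nonsmooth only where some $u_j=0$, and $\dot u_j=0$ at almost every such time. If $J_t$ is the Jacobian of $\theta\mapsto f\in L^2(\mu)$ and $K_t=J_tJ_t^*$, then

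$$\dot\theta=J_t^*R_t,\qquad \dot R_t=-K_tR_t,\qquad \dot L=-2|\dot\theta|^2 .$$

Constants $c,C>0$ depend only on $d,\beta,\mu,f^*$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

**The kernel.** Both initializations have the same NTK, whose integral operator we denote by $K$. Define the subspaces of $L^2(\mu)$

$$V'=\{r\,h(\hat x)+h'(\hat x):\ h\text{ even},\ h'\text{ odd}\},\qquad V=V'+\{\text{affine functions}\}.$$

**Lemma 1.** *$K$ vanishes on $V^\perp$ and is injective on $V$.*

This is a direct consequence of [12, 6]. Let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$, and put

$$g=Qf^*,\qquad L_*=\|g\|^2 .$$

The loss of gradient flow with NTK tends to $L_*$. With the Laplace kernel it tends to zero, since that kernel has a positive Fourier transform.

### 3.2 The plateau

**Theorem 1.** *For either initialization and every fixed $s>0$, w.h.p.*

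$$L_*-Cs^{d+1}\le L(t)\le L_*+o(1)\qquad\text{for all }\ m^{1/(8d+8)}\le t\le sT_m .$$

In particular, the network gains nothing over its kernel in time $o(T_m)$.

### 3.3 Leaving the plateau

For a unit vector $\omega$ let

$$H(\omega)=\beta^2\int_{\omega\cdot x=0}g\,p ,$$

where the integral is with respect to Lebesgue measure on the hyperplane.

**Definition 1.** The target is *nondegenerate* if $H\not\equiv0$ and the least squares fit of $f^*$ by a function $\alpha_1|x|+\alpha_0$ has $\alpha_0\ne0$.

The first condition makes the plateau unstable, and the second supplies an initial push. Each fails only on a proper closed subspace of targets.

**Theorem 2.** *For the mirrored initialization, a nondegenerate target and every fixed $s>0$, w.h.p.*

$$c\min(s,1)^{d+1}\le L_*-L(sT_m)\le C\min(s,1)^{d+1}.$$

Hence, for each small fixed $\varepsilon$, the loss first reaches $L_*-\varepsilon$ at a time of order $\varepsilon^{1/(d+1)}T_m$. The linearized network stays in $V$ forever, so it is at constant distance from the true network already at time $T_m=o(\sqrt m)$. The next theorem identifies the neurons responsible.

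**Theorem 3.** *In the setting of Theorem 2 there are constants $s_0,\vartheta_0>0$ such that, for every fixed $0<s\le s_0$, w.h.p.:*

1. *$\sup_{t\le T_m}\|K_t-K\|=o(1)$.*
2. *The number of neurons with $\max_{t\le sT_m}|u_j(t)-u_j(0)|\ge\vartheta_0|u_j(0)|$ lies between $cs^dm/T_m$ and $Cs^dm/T_m$.*
3. *All these neurons satisfy $|w_j(0)|\le m^{-1/(2d+2)+o(1)}$.*

The following informal calculation explains $T_m$. On the plateau, the bias of a neuron obeys $\dot b\approx\gamma aH(\omega)b/|w|$, where $\omega=w/|w|$. Its starting value is polynomially small, so the neuron turns by time $T$ roughly when $|w|\le\gamma T/\log m$. There are about $m(\gamma T/\log m)^d$ such neurons. Each then grows to size $\gamma T$ and contributes $\gamma^2T$ to the output. The total is of order $T(\gamma T/\log m)^d=2^{d/2}(T/T_m)^{d+1}$.

A proof must overcome two difficulties. First, the residual is controlled only in $L^2$, whereas the growth rate of a bias depends on its values near a hyperplane. Second, the reaction of the other neurons might cancel the initial push. We treat the first with a maximal inequality for slabs. For the second we use $\sigma(z)-\sigma(-z)=z$, which implies that the gap between a neuron and its mirror image is forced only by the $d+1$ affine moments of the residual. The integrals of these moments can be computed, and so in most suitable pairs at least one member must escape.

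## 4 An Example

Let $f^*(x)=|x|^2$, with any $\mu$ as above. Then $g=(r-r_1)(r-r_2)$ is the monic quadratic orthogonal polynomial for the law of $r$, and $0<r_1<r_2<1$. The intercept is $\alpha_0=-r_1r_2\ne0$. The function $H$ is a positive multiple of $\mathbb E[g/r]$. Since $g/r-r_1r_2/r$ is affine in $r$, it is orthogonal to $g$, and

$$\mathbb E[g/r]=\frac{\mathbb E[g^2/r]}{r_1r_2}>0 .$$

The target is therefore nondegenerate. In $\mathbb R^3$ its plateau lasts for a time of order $m^{3/8}(\log m)^{3/4}$.

## 5 Conclusions

Off the hypersphere, a wide ReLU network with zero initial biases behaves neither like the Laplace kernel nor, in the long run, like its own NTK. It stalls at the best NTK fit for a time that grows with the width, and it is released by the lower tail of its initial weight norms.

Our results concern two layers, fixed $d\ge3$ and the population loss. For the independent initialization we proved that the plateau lasts at least a time of order $T_m$, but not that it ends then. We also do not describe the rest of the descent from $L_*$.

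## A The null space of NTK

The projection of a function $F$ onto $V'$ is $rh+h'$, where $h$ is the even part of $\mathbb E_r[rF(r\hat x)]/\mathbb Er^2$ and $h'$ is the odd part of $\mathbb E_rF(r\hat x)$. Define $\varphi=(\varphi_1,\dots,\varphi_{d+1})$ by

$$\varphi_i=\frac{d\,(r-\mathbb Er)\,\hat x_i}{\operatorname{Var}r}\quad(i\le d),\qquad \varphi_{d+1}=\frac{\mathbb Er^2-r\,\mathbb Er}{\beta\operatorname{Var}r}.$$

These functions lie in $V$, are orthogonal to $V'$, and satisfy $\langle\varphi_i,\tilde x_l\rangle=\delta_{il}$. Thus $V=V'\oplus\operatorname{span}\varphi$. It follows that $P$ and $Q$ are bounded on $L^\infty$, and that $g$ is bounded and continuous off the origin. Also $\alpha_0=\beta\langle f^*,\varphi_{d+1}\rangle$.

Note that $\sigma(w\cdot x)$ and the coordinates of $\tilde x\mathbf 1\{w\cdot x>0\}$ lie in $V$. Hence $Qf_0=0$ and $QJ_0=0$.

**Proof of Lemma 1.** By [12, Appendices A, B and D], the kernel is

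$$|x||z|\,\kappa(\hat x\cdot\hat z)+\beta^2\big(\kappa_0(\hat x\cdot\hat z)+1\big),$$

where $\kappa$ is the bias-free two-layer NTK and $\kappa_0$ is the arc-cosine kernel of order zero. Let $\lambda_k$ and $\lambda_k'$ be the spherical eigenvalues of $\kappa$ and $\beta^2(\kappa_0+1)$. By [6, Proposition 5 and Lemma 17], $\lambda_k=0$ for odd $k\ge3$ and $\lambda'_k=0$ for even $k\ge2$. All the others are positive and of order $(1+k)^{-d}$.

Different harmonics decouple. For $e=F(r)Y(\hat x)$, with $Y$ a normalized harmonic of degree $k$,

$$\langle e,Ke\rangle=\lambda_k(\mathbb E\,rF)^2+\lambda_k'(\mathbb EF)^2 .$$

Here $e\in V$ means that $F$ is proportional to $r$ for even $k\ge2$, constant for odd $k\ge3$, and affine for $k\le1$. The form therefore vanishes on $V^\perp$ and is at least $c(1+k)^{-d}\|e\|^2$ on $V$. ∎

**Lemma 2.** *Let $h$ be a 1-Lipschitz function with $|h|\le1$, or a coordinate of $\tilde x\mathbf 1\{u\cdot\tilde x>0\}$. For $e\in V$, $t\ge0$ and integers $k\ge1$,*

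$$|\langle e,h\rangle|\le Ck^{d/2}\|K^{1/2}e\|+Ck^{-1/4}\|e\|,\qquad \|\exp(-tK)Ph\|\le C\exp(-ctk^{-d})+Ck^{-1/4}.$$

*Proof.* Split $h$ into angular frequencies at most $k$ and above $k$. The preceding proof handles the first part, so it suffices to show that the second has norm at most $Ck^{-1/4}$.

Given $x$, draw $\hat z$ with density proportional to $(1+\hat x\cdot\hat z)^k$. The function $\mathbb E_{\hat z}h(r\hat z)$ has frequencies at most $k$, and its squared distance from $h$ is at most $\mathbb E|h(x)-h(r\hat z)|^2$. The distance $\vartheta=|\hat x-\hat z|$ is independent of $x$, and $\mathbb E\vartheta\le Ck^{-1/2}$. An indicator can change only if $x$ is within $\vartheta$ of its hyperplane. In both cases, therefore, the expectation is at most $C\mathbb E\vartheta$. ∎

## B The residual on the plateau

### B.1 Notation and rough bounds

Set

$$\eta=m^{-1/(2d+2)},\qquad \delta=\frac1{32d^2},\qquad \nu=\frac\delta{16},\qquad t_1=\eta^{-1/4}.$$

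Then $\gamma=\sqrt2\,\eta^{d+1}$ and $T_m=\eta^{-d}(\log m)^{d/(d+1)}$. Fix $s\le1$, let $T=sT_m$, and take $m$ large. All times below are at most $T_m$.

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le(\log m)^CB$ for large $m$. Constants $c,C$ and those in $O(\cdot)$ never depend on $s$. Initial values carry a superscript $0$.

A neuron is *light* if $|w_j^0|<\eta^{1-\delta}$ and *heavy* otherwise. We split $f=f^{\rm hv}+f^{\rm lt}$ and $J=(J^{\rm hv},J^{\rm lt})$ accordingly, counting $b_0$ as heavy. For $\rho$ a power of two, *class $\rho$* consists of the neurons with $\rho\le|w_j^0|<2\rho$. Within a class put $\ell_{ij}=\rho\sin\angle(w_i^0,w_j^0)$. We only use the $O(\log m)$ nonempty classes with $\rho\ge\eta^{1+\delta}/2$.

The following hold w.h.p. for either initialization.

* **(E1)** $|a_j^0|,|w_j^0|,\|f_0\|\lesssim1$ and $\|K_0-K\|\lesssim m^{-1/2}$.
* **(E2)** For every $\rho$, the number of neurons with $|w_j^0|\le\rho$ is $\lesssim1+m\rho^d$. For every $i$ in class $\rho$ and every $\ell$, the number of $j$ in that class with $\ell_{ij}\le\ell$ is $\lesssim1+m\rho\ell^{d-1}$.

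(E1) follows from Gaussian tails and second moments, using the Hilbert–Schmidt norm for $K_0-K$. (E2) follows from Chernoff's bound and a union bound over $i$ and dyadic $\rho,\ell$. In particular, there are $\lesssim m\eta^{d-d\delta}$ light neurons.

Since $p$ is bounded with bounded support, slabs $S=\{|w\cdot x+b|\le D\}$ and $S'=\{|w'\cdot x+b'|\le D'\}$ satisfy

$$\mu(S)\le\frac{CD}{|w|},\qquad \mu(S\cap S')\le\frac{CDD'}{|w||w'|\sin\angle(w,w')}. \tag{2}$$

The activations of $u$ and $u'$ differ only where $|u\cdot\tilde x|\le C|u-u'|$, so

$$|G[h](u)-G[h](u')|\le C\big\langle|h|,\mathbf 1\{|u\cdot\tilde x|\le C|u-u'|\}\big\rangle. \tag{3}$$

Let $D_j(t)=\int_0^t|\dot u_j|$. The loss decreases, so $\|R_t\|\lesssim1$ and $\int|\dot\theta|^2\lesssim1$. By (1), Gronwall's inequality and Cauchy–Schwarz,

$$|a_j|,|u_j|\lesssim1,\qquad|\dot u_j|\lesssim\gamma,\qquad|\dot a_j|\lesssim\gamma|u_j|,\qquad D_j\lesssim\eta,\qquad\sum_jD_j^2\lesssim\eta^{-d}. \tag{4}$$

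For a light neuron, the total variation of $a_j$ is $\lesssim\eta^{2-\delta}$. By (2) and (E2),

$$\|J_t-J_0\|_{HS}^2\lesssim\gamma^2\sum_j\big(\eta^2+\min(1,\eta/|w_j^0|)\big)\lesssim\eta,\qquad\text{so}\qquad\|K_t-K\|\lesssim\eta^{1/2}. \tag{5}$$

### B.2 The heavy neurons and the residual

**Lemma 3.** $\|J_t^{\rm hv}-J_0^{\rm hv}\|^2\lesssim\eta^{d+\delta/2}$ *in operator norm.*

*Proof.* The changes that are not caused by switching activations have squared Hilbert–Schmidt norm at most $C\gamma^2|\theta_t-\theta_0|^2\lesssim\eta^{d+2}$. The remaining change in the columns of neuron $j$ is pointwise $\lesssim\gamma\mathbf 1_{S_j}$, where $S_j=\{|w_j^0\cdot x|\le CD_j\}$. It thus suffices to bound the norm of the matrix $\gamma^2\mu(S_i\cap S_j)$ on each of $O(\log m)$ groups of neurons.

Fix a class $\rho\ge\eta^{1-\delta}/2$ and put $\xi=\eta^{1+\delta/2}$. By (4),

$$\frac{\gamma^2}{\rho\xi}\sum_jD_j^2\lesssim\eta^{d+\delta/2}. \tag{6}$$

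On the group with $D_j>\xi$, the trace is at most $C\gamma^2\sum D_j/\rho$, which is bounded by (6).

On the group with $D_j\le\xi$, the entries with $\ell_{ij}>\xi$ are at most $C\gamma^2D_iD_j/(\rho\xi)$. They are dominated by a rank-one matrix whose norm is again bounded by (6). The other entries are at most $C\gamma^2\xi/\rho$, and each row has $\lesssim1+m\rho\xi^{d-1}$ of them. Their contribution to the norm is $\lesssim\gamma^2+\xi^d\lesssim\eta^{d+\delta/2}$. ∎

Write $e_t=PR_t$ and $\Gamma_t=\sup_u|G[e_t](u)|$. Then

$$R_t=g-Qf_t^{\rm lt}+E_t,\qquad E_t=e_t-Qf_t^{\rm hv}. \tag{7}$$

**Lemma 4.** *W.h.p., $\int_0^{T_m}\Gamma_t\,dt\lesssim\eta^{-d+2d\delta}$, and $\|e_t\|,\|E_t\|\lesssim\eta^{\delta/4}$ for $t\ge t_1$.*

*Proof.* By (5), $\|K^{1/2}e_t\|^2=\langle R_t,KR_t\rangle\lesssim|\dot\theta|^2+\eta^{1/2}$. Hence $\int\|K^{1/2}e_t\|\,dt\lesssim\eta^{-d+1/4}$. Lemma 2 with $k=\lceil\eta^{-1/(4d)}\rceil$ gives the first claim, since $1/(16d)=2d\delta$.

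By Duhamel's formula and (5), $\|R_{t_1}-\exp(-t_1K)R_0\|\lesssim\eta^{1/4}$. Lemma 2 with $k=\lceil\eta^{-1/(8d)}\rceil$ gives $\|\exp(-t_1K)Pf^*\|\le C\eta^{d\delta}$. The same bound holds for $f_0$ in root mean square. Indeed, $f_0$ is a sum of independent centered terms $\gamma a\sigma(w\cdot x)$, or $\gamma a|w\cdot x|$ in the mirrored case, and Lemma 2 applies to each after scaling. So w.h.p. $\|e_{t_1}\|\lesssim\eta^{d\delta}$.

Next, $\frac12\frac d{dt}\|e\|^2=-(J^*e)\cdot(J^*R)$. The heavy coordinates contribute

$$-(J^{{\rm hv}*}e)\cdot(J^{{\rm hv}*}e+J^{{\rm hv}*}QR)\le\tfrac14|J^{{\rm hv}*}QR|^2\lesssim\eta^{d+\delta/2},$$

by Lemma 3 and $QJ_0=0$. Each light neuron contributes $\lesssim\gamma^2\Gamma_t$, for a total of $\lesssim\eta^{d-d\delta}\Gamma_t$. Integrating from $t_1$ gives $\|e_t\|^2\lesssim\eta^{\delta/2}+\eta^{d\delta}$.

Finally, $\|Qf_t^{\rm hv}\|\le\int\|QJ^{\rm hv}\||\dot\theta|\lesssim\eta^{d/2+\delta/4}\eta^{-d/2}=\eta^{\delta/4}$. ∎

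### B.3 A maximal inequality for slabs

Let $\ell_0=\eta^{1+d/2-\nu}$, and define

$$\chi_j(t)=\gamma\sup\Big\{D^{-1}\big\langle|E_t|,\mathbf 1\{|w\cdot x+b|\le D\}\big\rangle:\ |w-w_j^0|\le\ell_0,\ b\in\mathbb R,\ D\ge\gamma\Big\}.$$

By (3), if $u=(w,b)$ with $|w-w_j^0|\le\ell_0$, then for every $u'$

$$\gamma\,|G[E_t](u)-G[E_t](u')|\le C\chi_j(t)\,(|u-u'|+\gamma). \tag{8}$$

Call neuron $j$ *regular* if $|w_j^0|\ge\eta^{1+\delta}$ and $\int_{t_1}^{T_m}\chi_j\le\eta^\nu$.

**Lemma 5.** *The number of irregular neurons is $\lesssim m\eta^{d+4\nu}$.*

*Proof.* Those with $|w_j^0|<\eta^{1+\delta}$ are covered by (E2). Fix a class $\rho\ge\eta^{1+\delta}/2$ and any $n$ neurons in it. Choose an admissible slab $S_j$ for each, and let $\psi_j=(\eta/D)\mathbf 1_{S_j}$, where $D$ is the parameter of that slab. Put $n_0=m\eta^d=\eta^{-d-2}$. By (2),

$$\langle\psi_i,\psi_j\rangle\le\frac{C\eta^2}{\rho\gamma}\quad\text{always},\qquad\langle\psi_i,\psi_j\rangle\le\frac{C\eta^2}{\rho\ell_{ij}}\quad\text{if }\ell_{ij}\ge C\ell_0 .$$

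We sum these entries using (E2). Every entry is at most $n_0$, which accounts for the additive 1 there.

* For $\ell_{ij}\le C\ell_0$, a row sums to $\lesssim n_0+m\ell_0^{d-1}\eta^2/\gamma\lesssim n_0+m\eta^{(d-1)(d/2-\nu)}\lesssim n_0\eta^{-2\nu}$. This uses $d\ge3$.
* For $\ell_{ij}$ in a dyadic range around $\ell\in[C\ell_0,\eta]$, a row sums to $\lesssim n_0+m\eta^2\ell^{d-2}\lesssim n_0$.
* For $\ell_{ij}>\eta$, each entry is at most $C$, because $\rho\ge\ell_{ij}$.

Thus $\|\sum\psi_j\|\lesssim n+\eta^{-\nu}\sqrt{nn_0}$, uniformly in the choice of slabs. Pair this sum with $|E_t|$, optimize the slabs at each time, and integrate. Since $\gamma T_m\lesssim\eta$ and $\|E_t\|\lesssim\eta^{4\nu}$,

$$\sum_j\int_{t_1}^{T_m}\chi_j\lesssim\eta^{4\nu}n+\eta^{3\nu}\sqrt{nn_0}.$$

If each of the $n$ integrals exceeds $\eta^\nu$, this forces $n\lesssim\eta^{4\nu}n_0$. ∎

## C Proof of Theorem 1

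Define

$$N(t)=\gamma\sum_{j\text{ light}}(|a_j^0|+\eta)D_j(t).$$

Each $\sigma(u_j\cdot\tilde x)$ is within $\beta|b_j|$ of $\sigma(w_j\cdot x)\in V$, so $\|Qf_t^{\rm lt}\|_\infty\le CN(t)$. Also $N(t_1)\lesssim\eta^{d-d\delta}t_1=o(1)$. By (7), $L(t_1)=L_*+o(1)$. This proves the upper bound in the theorem, and shows that $\|R_t\|\le C$ for $t\ge t_1$.

**Lemma 6.** *If $s$ is below a small constant, then w.h.p. $N(T)\le Cs^{d+1}$.*

*Proof.* Consider times $t\in[t_1,T]$ up to which $N\le1$, so that $|R_t-E_t|\le C$. Put $\Lambda_j=\gamma T|a_j^0|/|w_j^0|$. We divide the light neurons into three groups.

*Slow regular neurons.* We have $G[R_t](u_j^0)=G[e_t](u_j^0)$. For a regular light neuron, (2), (3) and (8) therefore give

$$\dot D_j\le(|a_j^0|+\eta)\Big(\gamma\Gamma_t+\frac{C\gamma}{|w_j^0|}D_j+C\chi_j(D_j+\gamma)\Big).$$

Since $D_j(t_1)\lesssim\gamma t_1$, Gronwall's inequality and Lemma 4 yield $D_j\lesssim\eta^{1+2d\delta}\exp(C\Lambda_j)$. Choose the constant $c_0$ so that $m^{Cc_0}=\eta^{-d\delta/2}$. Then

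$$\Lambda_j\le c_0\log m\quad\Longrightarrow\quad D_j\lesssim\eta^{1+3d\delta/2}. \tag{9}$$

These neurons contribute $\lesssim\gamma\,m\eta^{d-d\delta}\,\eta^{1+3d\delta/2}\lesssim\eta^{d\delta/2}$ to $N$.

*Irregular neurons.* By Lemma 5 and (4), they contribute $\lesssim\gamma\,m\eta^{d+4\nu}\,\eta\lesssim\eta^{4\nu}$.

*Fast neurons*, those with $\Lambda_j>c_0\log m$. Given $a_j^0$, a neuron is fast with probability at most $C(\gamma T|a_j^0|/\log m)^d$. Moreover $T(\gamma T/\log m)^d=2^{d/2}s^{d+1}$ and $m/T\to\infty$. By Chebyshev's inequality, w.h.p.

$$\sum_{j\text{ fast}}(1+|a_j^0|)^2\le Cs^{d+1}m/T. \tag{10}$$

Since $\int_0^T\|R_t\|\,dt\le CT$, we have $D_j\le C\gamma T(1+|a_j^0|)$. The fast neurons thus contribute at most $Cs^{d+1}$.

Altogether $N(t)\le Cs^{d+1}+o(1)$. For small $s$ this is below 1, so by continuity the bound holds up to time $T$. ∎

For small $s$, (7) now gives $\|R_T-g\|\le Cs^{d+1}$, and hence $L(T)\ge L_*-Cs^{d+1}$. The bound extends to earlier times because $L$ is nonincreasing. For larger $s$ it is trivial after increasing $C$. ∎

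## D Proofs of Theorems 2 and 3

From now on the initialization is mirrored, $s$ is small and $t\le T$. We abbreviate $G=G[R_t]$ and $\Phi=\Phi[R_t]$. Vectors in $\mathbb R^{d+1}$ are written $y=(y_w,y_b)$, and $\mathbf n$ is the last basis vector. By Lemma 6 and (4),

$$\|Qf_t^{\rm lt}\|_\infty+\gamma\sum_{j\text{ light}}\int_0^T\big(|a_j||\dot u_j|+|\dot a_j||u_j|\big)\le Cs^{d+1}. \tag{11}$$

Here the terms containing $\dot a_j$ sum to $\lesssim\eta^{2-(d+2)\delta}$.

### D.1 The force that separates a pair

Let $M_t=\langle R_t,\tilde x\rangle$ and $I(t)=\int_0^tM$. Note that $b_0=I_b$. Write the members of a pair as $(a,u)$ and $(a',-u')$, so that $(a,u)=(a',u')$ initially. For $u'\ne0$ we have $G(-u')=M-G(u')$. The gap $Z=(a-a',u-u')$ therefore satisfies

$$\dot Z=\gamma\big(\Phi(u)-\Phi(u'),\ aG(u)-a'G(u')\big)+\gamma\big(M\cdot u',\ a'M\big). \tag{12}$$

Let $A=\operatorname{diag}(1,\dots,1,\frac32)$ and $I^\infty=A^{-1}\langle f^*,\varphi\rangle$. By nondegeneracy, $I_b^\infty=2\alpha_0/(3\beta)\ne0$.

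**Lemma 7.** *W.h.p., $|I(t)|\lesssim1$ on $[0,T]$ and $|I(t)-I^\infty|\le Cs^{d+1}$ on $[t_1,T]$.*

*Proof.* Sums without an index run over heavy pairs. Let $X=\gamma\sum|Z|$, and let $X^*,I^*$ be the maxima of $X,|I|$ on $[0,T]$. Let $Y$ be the time integral of the first term in (12). Integrating the second term by parts gives

$$Z=Y+\gamma\,(I\cdot u^0,\ a^0I)+\tilde O(\gamma\eta I^*). \tag{13}$$

We first show that $Y$ is negligible. By (3),

$$|\dot Y|\lesssim\gamma|Z|+\gamma\langle|R_t|,\mathbf 1_S\rangle,\qquad S=\{|u\cdot\tilde x|\le C|Z|\}.$$

We claim that

$$\gamma^2\sum\mu(S)\lesssim\eta^{d+\delta}X,\qquad\Big\|\gamma^2\sum\mathbf 1_S\Big\|\lesssim\eta^d(1+X). \tag{14}$$

The first bound follows from (2), since heavy neurons keep $|w|\ge\eta^{1-\delta}/2$. For the second, expand the square within a class $\rho$. Let $\bar\eta=\eta(\log m)^C$ be much larger than every $D_j$. The terms with $\ell_{ij}>\bar\eta$ sum to at most $C\gamma^2X^2/(\rho\bar\eta)\lesssim\eta^{2d}X^2$. For each $i$ there are $\lesssim m\rho\eta^{d-1}$ other terms, each at most $C\gamma^4|Z_i|/\rho$. These sum to $\lesssim\eta^{2d}X$, which proves (14).

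Use $\|R_t\|\lesssim1$ before $t_1$, and $|R_t|\le C+|E_t|$ afterwards. Then (14) and Lemma 4 give

$$\gamma\sum|Y|\lesssim\eta^{\delta/4}(1+X^*).$$

Combined with (13), this implies $X^*\lesssim1+I^*$.

Now $au-a'u'=(a-a')u^0+a^0(u-u')+\tilde O(\eta|Z|)$. By Chebyshev's inequality and (E2), w.h.p.

$$\gamma^2\sum\big(u^0(u^0)^\top+(a^0)^2\,\mathrm{Id}\big)=\operatorname{diag}(2,\dots,2,1)+\tilde O(\eta).$$

Substituting (13), we obtain

$$\gamma\sum_{j\text{ heavy}}a_ju_j=\operatorname{diag}(2,\dots,2,1)\,I+\tilde O(\eta^{\delta/4})(1+I^*). \tag{15}$$

The corresponding sum over light neurons starts at zero, by symmetry, and is $O(s^{d+1})$ by (11).

Finally, we test the network against $\varphi$. Since $\sigma(z)=(z+|z|)/2$,

$$\langle f_t,\varphi\rangle=b_0\mathbf n+\frac\gamma2\sum_ja_ju_j+\frac\gamma2\sum_ja_j\langle|u_j\cdot\tilde x|,\varphi\rangle .$$

The function $|w\cdot x|+\beta b\operatorname{sign}(w\cdot x)$ lies in $V'$, so it is orthogonal to $\varphi$. It differs from $|u\cdot\tilde x|$ by at most $2\beta|b|$, and only where $|w\cdot x|\le\beta|b|$. Hence

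$$|\langle|u\cdot\tilde x|,\varphi\rangle|\le C\min(|b|,b^2/|w|).$$

In the last sum, the light neurons therefore contribute $O(s^{d+1})$. By (4), the heavy ones contribute $\lesssim\gamma\eta^{-d}\eta^{\delta-1}\lesssim\eta^\delta$. With (15) and $b_0=I_b$, this gives

$$\langle f_t,\varphi\rangle=AI(t)+O(s^{d+1})+\tilde O(\eta^{\delta/4})(1+I^*).$$

The left side is always $\lesssim1$, so $I^*\lesssim1$. For $t\ge t_1$ it equals $\langle f^*-e_t,\varphi\rangle=AI^\infty+o(1)$. ∎

### D.2 The instability

The function $gp$ is bounded, compactly supported, and continuous off the origin and the unit sphere. These two sets meet every hyperplane in a null set. By dominated convergence, $\Phi[g]$ is $C^2$ on $\{w\ne0\}$, with gradient $G[g]$ and Hessian

$$|w|^{-1}\int_{u\cdot\tilde x=0}gp\,\tilde x\tilde x^\top .$$

Since $G[g](w,0)=0$ for all $w$, the Hessian at $(\omega,0)$ is $H(\omega)\mathbf n\mathbf n^\top$ for every unit $\omega$. So for every $\varepsilon>0$ there is $\vartheta_0<1/2$ such that

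$$\big|G[g](u)-G[g](u')-H(\omega)(b-b')\mathbf n\big|\le\varepsilon|u-u'| \tag{16}$$

whenever $u,u'$ are within $\vartheta_0$ of $(\omega,0)$. Recall that $G[g]$ is homogeneous of order zero.

**Lemma 8.** *Let $y:[0,\tau_*]\to\mathbb R^{d+1}$ be absolutely continuous, and suppose that*

$$\Big|\frac{dy}{d\tau}-Hy_b\mathbf n\Big|\le(\varepsilon+\chi)|y|+\psi ,$$

*where $0<\varepsilon\le H/12$ are constants, $\chi,\psi\ge0$, $\int\chi\le1/9$ and $\int\psi\le\Psi$. Call $\tau_0$ a trigger if $y(\tau_0)\ne0$ and $|y_b(\tau_0)|\ge4|y_w(\tau_0)|+8\Psi$.*

1. *After a trigger $\tau_0$, we have $|y_w|\le|y_b|$ and $|y_b(\tau)|\ge\frac13|y_b(\tau_0)|\exp(H(\tau-\tau_0)/2)$.*
2. *If $|y(0)|\le\Psi$, then $|y(\tau)|\le C\Psi\exp(5\varepsilon\tau)$ up to the first trigger.*

*Proof.* (1) Put

$$B=|y_b|,\qquad W=|y_w|+2\int_\tau^{\tau_*}\psi,\qquad q=1+9\int_\tau^{\tau_*}\chi\in[1,2],\qquad U=B-qW.$$

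Then $U(\tau_0)\ge B(\tau_0)/2>0$, and

$$\frac{dB}{d\tau}\ge HB-(\varepsilon+\chi)(B+W)-\psi,\qquad\frac{dW}{d\tau}\le(\varepsilon+\chi)(B+W)-\psi .$$

While $U\ge0$ we have $W\le B$ and $B+W\le U+3W$. Therefore

$$\frac{dU}{d\tau}\ge HB-3(\varepsilon+\chi)(B+W)+9\chi W\ge(H/2-3\chi)U .$$

The claim follows because $\exp(-1/3)/2>1/3$.

(2) Before the first trigger, $|y|\le F:=5|y_w|+8\Psi$ and $dF/d\tau\le5(\varepsilon+\chi)F+5\psi$. Apply Gronwall's inequality. ∎

### D.3 Proof of Theorem 2

The upper bound follows from Theorem 1 and $L\ge0$. Since $L$ is nonincreasing, it suffices to prove the lower bound for small $s$.

Changing the signs of $f^*$, $b_0$ and all $a_j$ if necessary, we may assume that $H\ge H_0>0$ on a spherical cap $\Omega$. Put $\Lambda_0=16/H_0$ and $\zeta=|I_b^\infty|/(5|I^\infty|)$. Fix a constant $\varepsilon>0$ with

$$\varepsilon\le\zeta H_0/36,\qquad m^{20\varepsilon\Lambda_0}\le\eta^{-\nu/4}.$$

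Take $\vartheta_0$ from (16), and then take $s$ small in terms of these constants.

**Step 1: choosing the pairs.** A pair is a *candidate* if $a^0\in[1,2]$ and $\Lambda_0\log m\le\Lambda_j\le2\Lambda_0\log m$. W.h.p. there are at least $cs^{d+1}m/T$ candidates, and they satisfy $\eta\lesssim|w^0|\lesssim\eta$. A pair is a *reference pair* if $|a^0|,|w^0|\ge1$. W.h.p. there are at least $cm$ of these. Within each family the directions $\omega=w^0/|w^0|$ are i.i.d. uniform.

We use a standard fact. Let $\Sigma$ and $\Sigma_n$ be the true and empirical second moment operators of $n$ bounded i.i.d. vectors in a Hilbert space. If $\xi\to0$ and $n\xi/\log(1/\xi)\to\infty$, then w.h.p.

$$\tfrac12(\Sigma+\xi)\preceq\Sigma_n+\xi\preceq\tfrac32(\Sigma+\xi).$$

This is the operator Bernstein inequality [17, Theorem 3.1, (3.9) and Section 3.2], applied after conjugating by $(\Sigma+\xi)^{-1/2}$. The summands and their total variance have norm $O(1/(n\xi))$, and the total variance has trace $O(1/(n\xi^2))$.

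Apply this fact to both families, with $\xi=\eta^{d+1}$ and the coordinates of $\tilde x\mathbf 1\{\pm\omega\cdot x>0\}$. Comparing the two families and using Lemma 3, we get

$$\operatorname*{avg}_{\text{candidates}}|G(\pm\omega,0)|^2\lesssim|J_0^{{\rm hv}*}R_t|^2+\eta^{d+1}\lesssim|\dot\theta|^2+\eta^d .$$

The time integral of the right side is $\lesssim1$. By Markov's inequality and Cauchy–Schwarz, all but a fraction $o(1)$ of the candidates satisfy

$$\int_0^T|G(\pm\omega,0)|\,dt\lesssim\eta^{-d/2}. \tag{17}$$

Call a candidate *good* if $\omega\in\Omega$, both members are regular, and (17) holds. By Lemma 5, w.h.p. at least $cs^{d+1}m/T$ pairs are good.

Fix a good pair and use the time variable $\tau=\gamma a^0(t-t_1)/|w^0|$, which is at most $2\Lambda_0\log m$. Over any $t$-interval of length $T/8$, the quantity $\exp(H(\omega)\tau/2)$ grows by a factor of at least $m$. Note also that $H(-\omega)=H(\omega)$.

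**Step 2: a single member.** For either member, with weights $(a,u)$, let $y=(u-u^0)/|w^0|$. Then $dy/d\tau=(a/a^0)G(u)$, where $a/a^0=1+o(1)$. Split $G(u)-G(u^0)$ according to (7). Use (16) for $g$, then (2), (3) and (11) for $Qf^{\rm lt}$, and (8) for $E_t$. While $|y|\le\vartheta_0$, we obtain

$$\Big|\frac{dy}{d\tau}-H(\omega)y_b\mathbf n\Big|\le(2\varepsilon+\chi)|y|+\psi,\qquad\chi=\frac{C|w^0|}\gamma\chi_j,\qquad\psi=2|G(u^0)|+C\chi_j .$$

By regularity and (17), $\int\chi\,d\tau\le C\eta^\nu$ and $\int\psi\,d\tau\lesssim\eta^{d/2}$. At $t_1$ we have $|y|\lesssim\eta^{d-1/4}$. Lemma 8 therefore applies with $\Psi=\eta^{d/2-\nu/4}$. It shows that, up to the first trigger,

$$|y|\le C\eta^{d/2-\nu/2},\qquad\text{and so}\qquad|u-u^0|\le\ell_0. \tag{18}$$

It also shows that if a trigger occurs by time $T/4$, then $|y|$ reaches $\vartheta_0$ by time $T/2$, with $|y_w|\le|y_b|$. In that case we say that the member *escapes*.

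**Step 3: at least one member escapes.** Suppose neither member has a trigger by time $T/4$. Then (18) holds for both until $T/4$. In the notation of (12), put

$$v=\frac{u-u'}{\gamma a^0},\qquad z=v-\frac1{a^0}\int_0^ta'M+I^\infty,\qquad\text{so that}\qquad\dot z=\frac{aG(u)-a'G(u')}{a^0}.$$

Integration by parts and Lemma 7 give $|z-v|\le Cs^{d+1}$ for $t\ge t_1$.

Before $t_1$ we have $|Z|\lesssim\gamma t_1$. So (2), (3) and Cauchy–Schwarz give $|\dot z|\lesssim(\gamma t_1/\eta)^{1/2}$, and hence $z(t_1)=I^\infty+o(1)$.

The flow (1) conserves $a^2-|u|^2$, and the two members share its value. Therefore $|a-a'|\lesssim\eta|u-u'|$. Split $G(u)-G(u')$ as in Step 2, noting that (18) permits the use of (8). On $[t_1,T/4]$ this gives

$$\Big|\frac{dz}{d\tau}-H(\omega)v_b\mathbf n\Big|\le2\varepsilon|v|+C\chi\,(|v|+1).$$

As long as $|z_b|\ge|I_b^\infty|/4$, and since $s$ is small, it follows that

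$$\Big|\frac{dz}{d\tau}-H(\omega)z_b\mathbf n\Big|\le(3\varepsilon+C\chi)|z| .$$

Apply Lemma 8 to $(\zeta z_w,z_b)$, with $3\varepsilon/\zeta$ in place of $\varepsilon$ and with $\Psi=0$. By the choice of $\zeta$, the time $\tau=0$ is a trigger. Hence $|z_b|$ never falls to $|I_b^\infty|/4$, and $|z_b|\ge cm$ at time $T/4$. This contradicts $|v|\lesssim\eta/\gamma\lesssim\eta^{-d}$, which follows from (4).

**Step 4: an escaped neuron keeps moving.** Let $\hat u=u/|u|$. At the moment of escape, $y_b^2\ge\vartheta_0^2/2$ and $|u|\le\frac32|w^0|$. Integrating (16) along a segment gives

$$\Phi[g](\hat u)\ge\tfrac23\big(\tfrac14H_0-\tfrac12\varepsilon\big)\vartheta_0^2\ge c_1:=\tfrac18H_0\vartheta_0^2 .$$

Consider $F(t)=\Phi[g-Qf_t^{\rm lt}](\hat u(t))$, which at that moment is at least $c_1-Cs^{d+1}$. While $F\ge c_1/2$,

$$\frac{d|u|}{dt}=\gamma a\,\Phi(\hat u)\ge\gamma a\,(F-C\|E_t\|)\ge\frac{\gamma c_1}4, \tag{19}$$

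and in particular $|u|\ge|w^0|/2$.

The velocity of $\hat u$ is $\gamma a/|u|$ times the spherical gradient of $\Phi[g-Qf_t^{\rm lt}]+\Phi[E_t]$. The first summand can only increase $F$. Therefore

$$\dot F\ge-C\|\dot f_t^{\rm lt}\|-C\gamma\|E_t\|/|w^0| .$$

By (11) and Lemma 4, $F$ decreases in total by at most $Cs^{d+1}+o(1)$. For small $s$ it stays above $c_1/2$, so (19) holds until time $T$.

**Step 5: the loss.** At least $cs^{d+1}m/T$ neurons move with speed at least $\gamma c_1/4$ throughout $[T/2,T]$. Hence

$$L(t_1)-L(T)=2\int_{t_1}^T|\dot\theta|^2\ge c\,\frac{s^{d+1}m}T\,\gamma^2\,T\ge cs^{d+1}.$$

Since $L(t_1)=L_*+o(1)$, the theorem follows. ∎

### D.4 Proof of Theorem 3

Part 1 is (5), and part 3 follows from $D_j\lesssim\eta$. The lower bound in part 2 counts the escaped neurons of Step 3, since $s^{d+1}m/T=s^dm/T_m$.

For the upper bound, $D_j/|w_j^0|=o(1)$ for heavy neurons by (4), and for slow regular light neurons by (9). There are $o(m/T_m)$ irregular neurons by Lemma 5, and at most $Cs^dm/T_m$ fast neurons by (10). ∎
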